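# OPERATORS ARE COMPONENTS: A SHORT PROOF THAT REUSE IDENTIFIES LATENT ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that sees states but no commands must decide which transitions belong to the same action. Anonymous (2027) proved that two kinds of data settle this for reversible commands with distinct effects on a connected finite state graph: runs that hold one command, and trials that return to a command after another. Their proof matches two candidate families at every state and shows that the matchings agree. We give a one-paragraph proof of the full theorem that needs no local matchings. Link the first transition of each run or trial to its last. The connected components of the resulting graph are the action operators. Because the proof constructs the operators, it also gives an exact learner and a finite-sample guarantee.

```
   (a) states                      (b) transitions

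       a        a
   x -----> y -----> h_a(y)          (y, h_a(y))
            |                             |  run
            | b                        (x, y)
            v   a                         |  trial
            z -----> h_a(z)          (z, h_a(z))
```

Figure 1: **One run and one trial connect the effects of a command at neighboring states.** (a) Both records open with the transition $(x,y)$. (b) Their closing transitions therefore have a common neighbor in the link graph.

## 1 INTRODUCTION

Latent-action models assign codes to unlabeled transitions (Schmidt & Jiang, 2024). A code represents an action only if it stands for the same command at every state. Anonymous (2027), hereafter *the source paper*, shows that internal consistency checks cannot ensure this. Its main result, Theorem 3.3 there, says that persistence runs and native reuse trials together determine the true operators.

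The only earlier proof we know is the one in Appendix A.4 of that paper. It takes two families that explain the data, introduces a bijection between their labels at each state, and propagates these bijections until they coincide.

We avoid the labels. An operator is a set of transitions, so identifying the operators means recovering a partition of the transitions. Every record names two transitions in the same part, its first and its last. It remains only to see that these pairs connect each part, and Figure 1 shows why they do. In short, **operators are components**.

**Contributions.** First, we prove the identification theorem under its original hypotheses, directly from the definitions (Theorem 3.1, proved in Appendix A.1). Second, we read off from the proof how many samples suffice for exact recovery (Corollary 3.3). Third, we show that reversibility, which the proof uses once, cannot be omitted (Section 3.3).

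## 2 Observation model and link graph

**Commands and transitions.** We work in the model of the source paper. There are $N$ states, forming a set $S$, and $m$ commands, forming a set $A$. A family $H=(h_a)_{a\in A}$ assigns a map $h_a\colon S\to S$ to each command. Written as a set of transitions, the operator $h_a$ is

$$\Gamma_a=\{(x,h_a(x)) : x\in S\}. \tag{1}$$

The family is *pointwise distinguishable* if $h_a(x)\ne h_b(x)$ for all $x$ and all $a\ne b$. Equivalently, the sets $\Gamma_a$ are disjoint. The elements of their union are the *valid edges*. We call $H$ *connected* if its valid edges, with directions ignored, form a connected graph on $S$.

**Runs and trials.** The learner sees two kinds of state sequence, in which $y=h_a(x)$ and $z=h_b(y)$:

$$\text{persistence run: } (x,\,y,\,h_a(y)), \qquad \text{native reuse trial: } (x,\,y,\,z,\,h_a(z)). \tag{2}$$

Runs draw $(x,a)$ uniformly, and their law is $W_2(H)$. Trials have *full support* if every $(x,a,b)$, including those with $b=a$, has positive probability. Their sampling may be nonuniform and state dependent. A *record* is a run or trial of positive probability.

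**The link graph.** The vertices of the *link graph* are the first transitions of runs, that is, the valid edges. Each record contributes an undirected *link* between its first transition and its last. This graph is defined from the supports of the two laws alone.

## 3 What links identify

This section states the theorem, draws two consequences, and compares the proof with the original.

### 3.1 Recovering the operators

**Theorem 3.1** (Operators are components)**.** *Let $H$ be a connected, pointwise-distinguishable family of permutations of $S$ whose trials have full support. Then the components of its link graph are the sets $\Gamma_a$, $a\in A$. Consequently, if $K=(k_c)_{c\in\mathcal I}$ is another such family, with $W_2(K)=W_2(H)$ and the same native reuse law, then there is a bijection $\pi\colon A\to\mathcal I$ with $k_{\pi(a)}=h_a$ for all $a$.*

The second assertion is Theorem 3.3 of the source paper. It makes no difference whether connectedness is assumed for one family or both, since the runs display the valid edges.

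Intuitively, a link never changes the command, and two links carry a command across any valid edge (Figure 1). Appendix A.1 gives the complete proof.

### 3.2 Recovery from fewer records

The link graph also yields Corollary 3.4 of the source paper, in which runs are unnecessary.

**Corollary 3.2** (As many commands as states)**.** *In the setting of Theorem 3.1 with $m=N$, the trials alone determine the operators up to relabeling.*

The link graph of a finite sample is defined in the same way, using the sampled links and their endpoints. Returning its components is a learner that needs neither optimization nor knowledge of $m$.

**Corollary 3.3** (Exact recovery from a sample)**.** *In the setting of Theorem 3.1, draw runs and trials independently, with $(x,a)$ and $(x,a,b)$ uniform. Let $0<\delta<1$ and $\lambda=\ln(2Nm/\delta)$. Given at least $Nm\lambda$ runs and $Nm^2\lambda$ trials, the components of the sampled link graph are exactly the sets $\Gamma_a$ with probability at least $1-\delta$.*

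### 3.3 Q&As

**Q: What does the new proof remove?**

**A:** It removes the state-by-state comparison of two families, which makes up most of the original argument (Table 1). The original is itself short and elementary, but it must construct $N$ auxiliary bijections and establish three identities among them. Here a second family appears only in the last sentence, after the operators have been recovered.

Table 1: **What each proof constructs and checks.**

| | Source paper | This paper |
|---|---|---|
| Families analyzed | Two, jointly | One |
| Auxiliary objects | A bijection $\sigma_x\colon A\to\mathcal I$ per state | One observable graph |
| Use of the laws | Equality of marginals, then of conditional outcomes for each protocol | Existence of two records |
| Central step | $\sigma_{h_a(x)}(a)=\sigma_x(a)$ and $\sigma_{h_bh_a(x)}(a)=\sigma_x(a)$, hence $\sigma_{h_b(y)}(a)=\sigma_y(a)$ | One path of length two |
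| Outcome | Uniqueness | The operators themselves |

**Q: What does it keep?**

**A:** It keeps the reason the two protocols work together. Writing an arbitrary state as $y=h_a(x)$, combining a run and a trial from $x$, and then invoking connectedness is the idea of Step 3 in the original proof. Our two links are label-free counterparts of its two propagation identities.

**Q: Can reversibility be removed too?**

**A:** No. The proof uses it only to find a preimage of $y$ under $h_a$, but the theorem fails without it. Appendix A.3 gives two different families on six states that satisfy every other hypothesis and have the same two laws.

## 4 Related work

**Identification of latent actions.** The model and the uniqueness theorem are due to Anonymous (2027). Their Proposition B.4 also observes that, for sharply transitive families, the classes of the complete same-command relation are the operators. Theorem 3.1 shows that runs and trials generate this relation under the general hypotheses. Lachapelle (2025) uses the partition of transitions into disjoint operator graphs, and makes a continuous encoder constant on each through topological connectedness. Schur (2026) identifies actions at each state from diverse demonstrators, then uses continuity to show that the local permutations agree.

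**Classes from same-class pairs.** Recovering classes as components is an established idea. Constrained clustering takes the transitive closure of must-link pairs (Wagstaff et al., 2001). Analyses of contrastive learning study the graph of positive pairs (HaoChen et al., 2021), and Wang et al. (2022) assume that each class is connected in such a graph. We apply this idea to transitions, where the collection protocols let us prove that each class is connected.

## 5 Conclusion

Persistence and native reuse identify the action operators because the operators are the components of a graph that the data display. Checking this takes one run and one trial for each command and valid edge.

**Limitations.** Like the original theorem, ours concerns deterministic, fully observed systems. The component learner does not tolerate noise, since one false link can merge two operators. We do not claim that the sample sizes in Corollary 3.3 are optimal.

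## AI USE STATEMENT

An AI assistant wrote this paper, including its proofs. They have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendix A proves every result from the definitions in Section 2. No proof invokes a result of the cited works.

# A PROOFS

## A.1 Theorem 3.1: operators are components

*Proof.* A record opens and closes with the same command, so no link leaves any of the disjoint sets $\Gamma_a$. Fix $a$. For any valid edge $(y,z)$, put $x=h_a^{-1}(y)$. The run $(x,y,h_a(y))$ and the trial $(x,y,z,h_a(z))$ both have positive probability, so the link graph contains the path

$$(y,h_a(y))\;\longleftrightarrow\;(x,y)\;\longleftrightarrow\;(z,h_a(z)). \tag{3}$$

Since the valid edges connect $S$, these paths connect $\Gamma_a$. The components are therefore the sets $\Gamma_a$. The family $K$ has the same link graph and hence the same operators, and we let $\pi(a)$ be the index of $h_a$ in $K$. □

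## A.2 Proofs of the corollaries

*Proof of Corollary 3.2.* The $N$ distinct successors of any state exhaust $S$. Hence $(x,h_a(x),z,h_a(z))$ is a record for all $a$, $x$ and $z$. The links from trials thus join every two elements of $\Gamma_a$ and none leaves it, so their components are the operators. □

*Proof of Corollary 3.3.* Fix $N-1$ valid edges that form a spanning tree of $S$ when directions are ignored. Appendix A.1 needs the paths (3) only for these edges. It therefore suffices that the sample contain all $Nm$ runs and $m(N-1)$ specified trials. A given run has probability $1/(Nm)$ per draw and a given trial has probability $1/(Nm^2)$, so each is missed with probability at most $e^{-\lambda}=\delta/(2Nm)$. A union bound over fewer than $2Nm$ records completes the proof. □

## A.3 Counterexample for Section 3.3

**Three irreversible commands on two layers.** Let $S=\{0,1,2\}\times\{0,1\}$, and call the second coordinate the layer. Set

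$$h_0(i,\ell)=(0,\ell),\qquad h_1(i,\ell)=(1,\ell),\qquad h_2(i,\ell)=\begin{cases}(2,\ell), & i\ne2,\\ (2,1-\ell), & i=2.\end{cases}$$

Obtain $K$ by exchanging the first two commands in layer 1:

$$k_0(i,\ell)=(\ell,\ell),\qquad k_1(i,\ell)=(1-\ell,\ell),\qquad k_2=h_2.$$

Sample runs and trials uniformly under both families.

*The other hypotheses hold.* In either family, the three successors of a state have different first coordinates. The families have the same valid edges. These connect each layer and join $(2,0)$ to $(2,1)$.

*The laws agree.* Records that open with command 2 coincide, because $k_2=h_2$ and the valid edges agree. A record that opens with command 0 or 1 never applies command 2 at a state $(2,\ell)$, so it stays in one layer. On that layer the families differ only by a relabeling, so these records also coincide. Distinct choices of $(x,a)$, or of $(x,a,b)$, give distinct records, so each law is uniform on its support.

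*The operators differ.* Every $h_a$ has a constant first coordinate, and $k_0$ does not. □
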